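\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\cov}{\widehat\nabla}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
\large\bf A least perimeter principle for source term identification\\ with TV-regularization
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.4cm}

{\small\noindent{\bf Abstract:}
We study the recovery of an inclusion $D\Subset\Omega$ from one observation of the solution of
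\[
-\nabla\cdot(\alpha\nabla u)+\beta u=f=\chi_D\ \mbox{ in }\Omega,\qquad
\alpha\nabla u\cdot\vec n+\sigma u=j\ \mbox{ on }\partial\Omega
\]
on an arbitrarily small part $\Gamma$ of the boundary, the coefficients being smooth. Total variation regularization selects a solution of
\[
\min\big\{TV(f)~\big|~f\in F_{ad},\ u(f)_{|\Gamma}=u(\chi_D)_{|\Gamma}\big\},
\]
and we ask whether this is the true source. Under the box constraint $0\le f\le1$ it is not if $D$ is small, or if $D$ is strictly convex and $TV$ is the $\ell^1$ total variation. The answer changes when $F_{ad}$ consists of the characteristic functions of sets that lie in a fixed interior region and satisfy a uniform lower density bound. The data alone do not determine such a set. Nevertheless, for constant $\alpha,\beta$ and the $\ell^1$ or Euclidean total variation, we prove that every outward minimizing set of this class, in particular every convex one, has strictly smaller perimeter than all other members with the same data. For variable coefficients and the total variation weighted by $\alpha$, the same holds under a quantitative form of outward minimality. This covers any finite number of sufficiently small, smooth, uniformly convex inclusions at distinct points. In these cases, global minimizers of consistent finite element discretizations converge to the true source under a suitable parameter choice. The rate is at least logarithmic if $D$ is smooth with connected complement and the total variation is Euclidean or weighted by $\alpha$.
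}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with polyhedral boundary and outer normal $\vec n$, and let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. We consider the elliptic system
\begin{equation}\label{pde}
\begin{aligned}
Lu:=-\nabla\cdot(\alpha\nabla u)+\beta u&=f\quad\mbox{in }\Omega,\\
\alpha\nabla u\cdot\vec n+\sigma u&=j\quad\mbox{on }\partial\Omega,
\end{aligned}
\end{equation}
and ask which sources are recovered by total variation regularization from the single trace $g^\dag:=u_{|\Gamma}$.

The datum $j\in H^{-1/2}(\partial\Omega)$ and the coefficients are known. Throughout, $\alpha,\beta,\sigma$ are smooth on $\overline\Omega$, the matrix $\alpha$ is symmetric and positive definite, and $\beta,\sigma\ge0$ with $\beta\not\equiv0$ in $\Omega$ or $\sigma\not\equiv0$ on $\partial\Omega$. Subscripts $\Omega$, $\partial\Omega$ and $\Gamma$ indicate $L^2$ scalar products and norms. The form
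\[
a(u,v):=(\alpha\nabla u,\nabla v)_\Omega+(\beta u,v)_\Omega+(\sigma u,v)_{\partial\Omega}
\]
is coercive on $H^1(\Omega)$, so \eqref{pde} has a unique weak solution $u(f)$ for each $f\in L^2(\Omega)$.

Given a noisy observation $z$ of $g^\dag$, Hinze and Quyen \cite{HQ} discretize the problem
\[
\min_{f\in F_{ad}}J(f),\qquad J(f):=\frac12\|u(f)-z\|^2_\Gamma+\rho\,TV(f),\tag{$\mathcal P$}
\]
where $F_{ad}$ is defined by a box constraint. They show that, as the mesh size, the noise level and $\rho$ tend to zero suitably, subsequences of discrete minimizers converge to solutions of
\[
\min\big\{TV(f)~\big|~f\in F_{ad},\ u(f)_{|\Gamma}=g^\dag\big\}.\tag{$\mathcal{IP}$}
\]
Adding $L\psi$ to $f$, for any $\psi\in C_c^\infty(\Omega)$, does not change the data. Their theorem therefore leaves the following question open:
\begin{center}
{\it When is the solution of $(\mathcal{IP})$ the source that generated the data?}
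\end{center}
We treat inclusions, $f^\dag=\chi_D$. Since $u(f)$ is affine in $f$, this covers sources with any two known values. With the box constraint the answer is often negative: in \S\ref{sec:box} we show that small inclusions never solve $(\mathcal{IP})$, and that, for the total variation used in \cite{HQ}, no strictly convex inclusion does.

We therefore keep the functional and change the admissible set. Fix a domain $\omega$ such that $\overline\omega\subset\Omega$ and $\Omega\setminus\overline\omega$ is connected, and fix any $\theta\in(0,1)$. From now on
\begin{equation}\label{Fad}
F_{ad}:=\left\{f\in BV(\Omega;\{0,1\})~\middle|~
\begin{array}{l}
f=0\mbox{ a.e. outside }\overline\omega,\\[2pt]
\int_{B_r(x)}f\ge\theta|B_r|f(x)\mbox{ for a.e. }x\mbox{ and all }0<r\le1
\end{array}\right\},
\end{equation}
with $f$ extended by zero. The density constraint is linear in $f$, and every Lipschitz subset of $\omega$ satisfies it for small $\theta$. Neither convexity nor connectedness is imposed, and holes are allowed. The data do not determine an element of $F_{ad}$ (Remark \ref{rem:shell}), so the selection is made by the total variation.

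We write $TV(f)=\int_\Omega\phi(x,\nabla f)$ and $P(E):=TV(\chi_E)$. Here either $\phi(x,p)=|p|_1=\sum_i|p_i|$, as in \cite{HQ}, or $\phi(x,p)=|p|_A:=(A(x)p\cdot p)^{1/2}$ with a smooth symmetric positive definite matrix $A$ on $\overline\Omega$. Exact recovery will be proved in two cases:
\begin{itemize}
\item[(I)] $\alpha$ and $\beta$ are constant, and $\phi$ is the $\ell^1$ norm or the Euclidean norm;
\item[(II)] $\alpha$ and $\beta$ are arbitrary as above, and $\phi=|\cdot|_\alpha$.
\end{itemize}
Our main result, Theorem \ref{thm:main}, states that $\chi_D\in F_{ad}$ is the \emph{unique} solution of $(\mathcal{IP})$ whenever
\begin{equation}\label{OM}
P(G)\ge P(D)+\Lambda\min\{|G\setminus D|,|D|\}\quad\mbox{for all sets $G$ of finite perimeter with }D\subset G\subset\overline\omega.
\end{equation}
The constant $\Lambda\ge0$ depends only on $\Omega,\omega,\alpha,\beta$. It vanishes in case (I), and in case (II) if $\beta$ is constant and a Ricci curvature bound holds. Then \eqref{OM} just says that $D$ is outward minimizing, a notion familiar from \cite{HI}. The condition is purely geometric and involves neither $\Gamma$ nor a source condition. In Theorem \ref{thm:examples} we verify it for all convex bodies in case (I), and for all sets convex in the coordinate directions if moreover $\phi=|\cdot|_1$. In case (II) we verify it for finitely many sufficiently small, smooth, uniformly convex inclusions.

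In Theorem \ref{thm:stab} we prove a stability estimate for $\phi=|\cdot|_A$ and smooth $D$ with $\Omega\setminus D$ connected. Near $D$ it needs no convexity of any kind. Theorem \ref{thm:fem} then gives convergence of finite element reconstructions to a uniquely recovered source, with a logarithmic rate under the same smoothness assumptions. The set \eqref{Fad} is not convex. Our convergence results concern global minimizers, up to a tolerance, and we do not address the cost of computing them.

Let us discuss related work. Burger, Elvetun and Nielsen \cite{BEN} and Elvetun and Nielsen \cite{EN} observe numerically that convex TV-regularization misplaces interior sources, and they introduce weights that improve the recovered position and size. Their exact recovery results (\cite[Theorem 5.5]{BEN}, \cite[Theorem 4.1]{EN}) assume sign or support conditions on boundary responses to dipoles, and conclude that the true source is one of the minimizers. Convergence of level sets and exact support recovery for general linear problems are obtained under source conditions in \cite{IMS,DDP}. The uniqueness theorem of \cite{BHV} concerns another problem, in which the mass of a vector measure in a source of divergence form is penalized.

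The classical uniqueness theorems for the inverse potential problem restrict \emph{both} of the bodies being compared. Novikov \cite{Nov} takes them star-shaped about a common point, and Gardiner and Sj\"odin \cite{GS} take two solid domains, one of them convex, whose potentials agree outside their union; see also \cite{Isa}. Closest to our argument is the method of Prilepko \cite{Pri65,Pri66}, who obtained uniqueness criteria for piecewise smooth bodies and constant coefficients by comparing the areas of the outer and inner parts of the two boundaries. Lemma \ref{lem:kato} is a version of that comparison which needs no boundary regularity. We derive it in the manner of Kato's inequality \cite{Kato,BP}, and apply it to variable coefficients through the Bochner formula. Our main observation is that it yields a variational principle, in which only the true inclusion is subject to a convexity condition. We are not aware of an earlier result of this type. The proof of Theorem \ref{thm:stab} uses a relative energy of the kind employed in \cite{HL}, and its conclusion is a variational source condition in the spirit of \cite{HKPS}.

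We close with some facts on sets of finite perimeter; see \cite{AFP,EG}. The essential boundary $\partial^eE$ consists of the points at which both $E$ and its complement have positive upper density. By Federer's theorem, a bounded measurable set $E$ has finite perimeter if and only if $\Hd(\partial^eE)<\infty$. In that case $\partial^eE$ agrees with the reduced boundary $\partial^*E$ up to an $\Hd$-null set, and $\nabla\chi_E=-\nu_E\,\Hd|_{\partial^*E}$, where $\nu_E$ is the outer normal. Thus $P(E)=\int_{\partial^*E}\phi(x,\nu_E)\,d\Hd$ for $E\subset\overline\omega$. For a unit vector $e$, the variation $|\partial_e\chi_E|(\R^d)$ is the integral, over the lines parallel to $e$, of the number of jumps of $\chi_E$ on the line. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Preliminaries}

We call a compact set $E\subset\overline\omega$ of finite perimeter \emph{admissible} if
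\begin{equation}\label{dens}
|E\cap B_r(x)|\ge\theta|B_r|\quad\mbox{for all }x\in E,\ 0<r\le1.
\end{equation}
If $D\subset\overline\omega$ is compact and nonempty, the choice $r=\min\{1,\dist(x,D)\}$ shows that
\begin{equation}\label{haus}
\dist(x,D)\le C|E\setminus D|^{1/d}\quad\mbox{for all }x\in E.
\end{equation}
In particular, two admissible sets that agree almost everywhere are equal.

\begin{lemma}\label{lem:basic}
(i) The elements of $F_{ad}$ are the characteristic functions of the admissible sets.

(ii) A sequence in $F_{ad}$ with bounded total variation has a subsequence $(f_n)_n$ converging in $L^1(\Omega)$ to some $f\in F_{ad}$, and $TV(f)\le\liminf_n TV(f_n)$.

(iii) For $f,\widehat f\in F_{ad}$ we have $\|u(f)-u(\widehat f)\|_\Gamma\le C\|f-\widehat f\|_{L^1(\Omega)}$.

Consequently $(\mathcal P)$ has a solution, and so does $(\mathcal{IP})$ if $g^\dag$ is generated by an element of $F_{ad}$.
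\end{lemma}

\begin{proof}
(i) For $f\in F_{ad}$, let $E$ be the set of all $x$ with $\int_{B_r(x)}f\ge\theta|B_r|$ for $0<r\le1$. It is a closed subset of $\overline\omega$ and contains almost every point of $\{f=1\}$. By Lebesgue's differentiation theorem, $f=1$ a.e. on $E$. The converse is clear.

(ii) This is compactness and lower semicontinuity in $BV(\Omega)$. The constraints in \eqref{Fad} pass to the limit along a subsequence that converges almost everywhere.

(iii) For $p\in L^2(\Gamma)$, let $u_p$ solve $a(u_p,v)=(p,v)_\Gamma$ for all $v\in H^1(\Omega)$. Then $(p,u(f)-u(\widehat f))_\Gamma=(u_p,f-\widehat f)_\Omega$. Since $Lu_p=0$, interior regularity gives $\max_{\overline\omega}|u_p|\le C\|p\|_\Gamma$.
\end{proof}

For two admissible sets $E$ and $D$, let $U$ be the component of the open set $\Omega\setminus(E\cup D)$ that contains $\Omega\setminus\overline\omega$, and put
\begin{equation}\label{notation}
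w:=\chi_E-\chi_D,\qquad u:=u(\chi_E)-u(\chi_D),\qquad Z:=\overline U\cap\Omega,\qquad G:=\Omega\setminus U.
\end{equation}
Thus $G\subset\overline\omega$ is the union $E\cup D$ with its cavities filled. We also fix the solution $\eta$ of $L\eta=0$ with $\eta=1$ on $\partial\Omega$. It is smooth and, by the maximum principle, positive in $\Omega$.

\begin{lemma}\label{lem:equal}
Assume that $u_{|\Gamma}=0$. Then $u\in H^2(\Omega)\cap C^1(\Omega)$, both $u$ and $\nabla u$ vanish on $Z$, and
\begin{equation}\label{W11}
\|u\|_{W^{1,1}(\Omega)}\le C\min\{|G\setminus D|,|D|\},
\end{equation}
where $C$ depends only on $\Omega,\omega,\alpha,\beta$.
\end{lemma}

\begin{proof}
We have $Lu=0$ in $U$, and on $\Gamma$ both $u$ and $\alpha\nabla u\cdot\vec n=-\sigma u$ vanish. Uniqueness for the Cauchy problem and unique continuation (see \cite{ARRV}) give $u=0$ in $U$. As $Lu=w$ is bounded, $u$ belongs to $W^{2,p}(\Omega)$ for all $p<\infty$. This proves the first assertions.

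For $\Phi\in L^\infty(\Omega)^d$, the solution $\psi\in H^1_0(\Omega)$ of $L\psi=-\dv\Phi$ satisfies $\|\psi\|_\infty\le C\|\Phi\|_\infty$ by \cite[Theorem 8.16]{GT}. Since $(\nabla u,\Phi)_\Omega=(w,\psi)_\Omega$, duality and Poincar\'e's inequality yield $\|u\|_{W^{1,1}(\Omega)}\le C|E\sd D|$. Moreover $(w,\eta)_\Omega=0$, because $u$ has compact support. Hence $|E\setminus D|$ and $|D\setminus E|$ agree up to the factor $\max_{\overline\omega}\eta/\min_{\overline\omega}\eta$. It remains to note that $|E\setminus D|\le|G\setminus D|$ and $|D\setminus E|\le|D|$.
\end{proof}

We regard $\g:=\alpha^{-1}$ as a Riemannian metric, with norm $|\cdot|_\g$, induced scalar product $\langle\cdot,\cdot\rangle$ on tensors, and Levi-Civita derivative $\cov$. For functions, $\langle\cov v,\cov\Psi\rangle=\alpha\nabla v\cdot\nabla\Psi$. The norm dual to $|\cdot|_\g$ is $|\cdot|_\alpha$. The operator $\nabla\cdot(\alpha\nabla)$ is the weighted Laplacian of $(\Omega,\g,dx)$, whose Bakry--\'Emery tensor is
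\[
\Ric_\alpha:=\Ric_\g-\tfrac12\operatorname{Hess}_\g(\log\det\alpha).
\]
The weighted Bochner formula (see \cite[\S2]{Lott}) states that, for $v=\alpha\nabla u$,
\begin{equation}\label{bochner}
\int_\Omega\Big(\langle\cov v,\cov\Psi\rangle+\Ric_\alpha(v,\Psi)\Big)dx=\int_\Omega\dv v\,\dv\Psi\,dx\quad\mbox{for all }\Psi\in C_c^\infty(\Omega)^d.
\end{equation}
Here $\dv$ is the Euclidean divergence. By approximation, \eqref{bochner} holds for every $u\in H^2(\Omega)$. We set
\begin{equation}\label{K}
K:=\min\big\{k\ge0~\big|~\Ric_\alpha+(\beta+k)\g\ge0\mbox{ on }\overline\omega\big\}.
\end{equation}

\section{Exact recovery}

\begin{theorem}\label{thm:main}
Assume (I) or (II). There is a constant $\Lambda\ge0$, depending only on $\Omega,\omega,\alpha,\beta$, with the following properties.

(i) If $E\ne D$ are admissible sets with $u(\chi_E)_{|\Gamma}=u(\chi_D)_{|\Gamma}$, then the set $G$ in \eqref{notation} has finite perimeter and
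\begin{equation}\label{hull}
P(E)+P(D)>2P(G)-2\Lambda\min\{|G\setminus D|,|D|\}.
\end{equation}

(ii) If $D$ is admissible and satisfies \eqref{OM}, then $\chi_D$ is the unique solution of $(\mathcal{IP})$ for $g^\dag=u(\chi_D)_{|\Gamma}$.

In case (I), $\Lambda=0$. In case (II), $\Lambda=C\big(K+\max_{\overline\omega}|\nabla\beta|\big)$; in particular $\Lambda=0$ if $\beta$ is constant and $\Ric_\alpha\ge-\beta\g$ on $\overline\omega$.
\end{theorem}

The proof rests on the next lemma. In it, $v$ and the test fields $\Psi$ are either all real functions or all vector fields. For functions, $|v|_\g$ means the absolute value, $\mu$ is a signed measure and $\|\mu\|$ is its variation measure. For vector fields, $\mu$ is $\R^d$-valued and $\|\mu\|$ is its variation measure with respect to $|\cdot|_\alpha$.

\begin{lemma}\label{lem:kato}
Let $v$ be continuous, of class $H^1$ and compactly supported in $\Omega$. Let $\mu$ be a finite measure and $R$ a bounded field of bilinear forms with $R(v,v)\ge0$. Suppose that
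\begin{equation}\label{weak}
\int_\Omega\Big(\langle\cov v,\cov\Psi\rangle+R(v,\Psi)\Big)dx=\int_\Omega\Psi\cdot d\mu
\end{equation}
for all smooth compactly supported $\Psi$. If $Z\subset\{v=0\}$ is relatively closed in $\Omega$, then
\[
\|\mu\|(Z)\le\|\mu\|(\Omega\setminus Z).
\]
If equality holds, then on each component of $\Omega\setminus Z$ the field $v$ vanishes either everywhere or nowhere.
\end{lemma}

\begin{proof}
By mollification, \eqref{weak} holds for all continuous, compactly supported $\Psi$ of class $H^1$. For $\varepsilon>0$ put
\[
v_\varepsilon:=\frac{v}{\max\{|v|_\g,\varepsilon\}},\qquad
\lambda_\varepsilon:=\langle\cov v,\cov v_\varepsilon\rangle+R(v,v_\varepsilon).
\]
Then $v_\varepsilon$ converges pointwise to $\sgn v$, defined as $v/|v|_\g$ where $v\neq0$ and as zero elsewhere. Almost everywhere we have $\big|\cov|v|_\g\big|_\g\le|\cov v|_\g$ and
\begin{equation}\label{lameps}
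\langle\cov v,\cov v_\varepsilon\rangle=
\begin{cases}
\varepsilon^{-1}|\cov v|_\g^2&\mbox{on }\{|v|_\g<\varepsilon\},\\[2pt]
|v|_\g^{-1}\big(|\cov v|_\g^2-\big|\cov|v|_\g\big|_\g^2\big)&\mbox{on }\{|v|_\g\ge\varepsilon\}.
\end{cases}
\end{equation}
Hence $\lambda_\varepsilon\ge0$. Taking $\Psi=\zeta v_\varepsilon$ with $\zeta\in C^\infty(\overline\Omega)$, we get
\[
\int_\Omega\zeta\lambda_\varepsilon\,dx+\int_\Omega\min\{|v|_\g/\varepsilon,1\}\,\alpha\nabla|v|_\g\cdot\nabla\zeta\,dx=\int_\Omega\zeta v_\varepsilon\cdot d\mu.
\]
The choice $\zeta=1$ bounds $\lambda_\varepsilon$ in $L^1(\Omega)$. Along a sequence $\varepsilon\to0$, the measures $\lambda_\varepsilon\,dx$ therefore converge weakly-$*$ to a measure $\lambda\ge0$ carried by the support of $v$. Since $\cov v=0$ a.e. on $\{v=0\}$, we obtain
\begin{equation}\label{limit}
\int_\Omega\zeta\,d\lambda+\int_\Omega\alpha\nabla|v|_\g\cdot\nabla\zeta\,dx=\int_\Omega\zeta\sgn v\cdot d\mu.
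\end{equation}

Next take $\Psi=\vartheta_\varepsilon\psi$, where $\vartheta_\varepsilon:=(1-|v|_\g/\varepsilon)_+$ and $\psi$ is smooth with compact support. By the first line of \eqref{lameps}, the term in which the derivative falls on $\vartheta_\varepsilon$ is at most $|\psi|_\g\lambda_\varepsilon$. Thus
\[
\int_\Omega\vartheta_\varepsilon\psi\cdot d\mu\le\int_\Omega|\psi|_\g\lambda_\varepsilon\,dx+C_\psi\int_\Omega\vartheta_\varepsilon\big(|\cov v|_\g+|v|_\g\big)dx.
\]
The last integral tends to zero by dominated convergence. It follows that $\int_{\{v=0\}}\psi\cdot d\mu\le\int_\Omega|\psi|_\g\,d\lambda$ for every $\psi$. This means that $\|\mu\|\le\lambda$ on Borel subsets of $\{v=0\}$. Using \eqref{limit} with $\zeta=1$, we conclude that
\[
\|\mu\|(Z)\le\lambda(Z)\le\lambda(\Omega)=\int_{\Omega\setminus Z}\sgn v\cdot d\mu\le\|\mu\|(\Omega\setminus Z).
\]

If equality holds, then $\lambda=0$ and $\sgn v\cdot\mu=\|\mu\|\ge0$ on $\Omega\setminus Z$. By \eqref{limit}, $|v|_\g$ is then a continuous nonnegative weak supersolution for $-\nabla\cdot(\alpha\nabla)$ in $\Omega\setminus Z$. The strong minimum principle \cite[Theorem 8.19]{GT} gives the last assertion.
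\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the notation \eqref{notation} and prove (i) in three steps.

\emph{Step 1: the boundary of $G$.} Let $x\in\partial^eG$. Then $x\in\overline\omega$ is a boundary point of $U$, so $x\in Z$ and $x\in E\cup D$. Suppose that $x\in E$. By \eqref{dens}, $E$ has positive upper density at $x$. So does its complement, which contains $U$. Hence $x\in\partial^eE$. The same argument applies to $D$, and therefore
\[
\partial^eG\subset(\partial^eE\cup\partial^eD)\cap Z.
\]
By Federer's theorem $G$ has finite perimeter, and $\Hd$-almost every point of $S:=\partial^*G$ lies in $\partial^*E\cup\partial^*D$. Since $E\subset G$, blowing up at a point of $S\cap\partial^*E$ shows that $\nu_E=\nu_G$ there; likewise for $D$. Thus, as measures on $S$,
\begin{equation}\label{onS}
\nabla\chi_E=k_E\nabla\chi_G,\quad\nabla\chi_D=k_D\nabla\chi_G,\qquad k_E,k_D\in\{0,1\},\quad k_E+k_D+|k_E-k_D|=2.
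\end{equation}

\emph{Step 2: differentiating the equation.} In case (I) fix a unit vector $e$ and put
\[
v:=\partial_eu,\qquad R(v,\Psi):=\beta v\Psi,\qquad\mu:=\partial_ew,\qquad\Xi:=0.
\]
Then \eqref{weak} follows from $Lu=w$. In case (II) put
\[
v:=\alpha\nabla u,\qquad R:=\Ric_\alpha+(\beta+K)\g,\qquad\mu:=\nabla w+\Xi\,dx,\qquad\Xi:=K\nabla u-u\nabla\beta.
\]
Since $\dv v=\beta u-w$ and $\g(v,\Psi)=\nabla u\cdot\Psi$, the right-hand side of \eqref{bochner} equals
\[
\int_\Omega\Psi\cdot d\nabla w-\int_\Omega\big(\beta\,\g(v,\Psi)+u\nabla\beta\cdot\Psi\big)dx.
\]
So \eqref{weak} holds again, and $R(v,v)\ge0$ by \eqref{K}. In both cases Lemma \ref{lem:equal} shows that $v$ is continuous and of class $H^1$, and that $v$ and $\Xi$ vanish on $Z\supset\Omega\setminus\overline\omega$. Hence Lemma \ref{lem:kato} applies.

Equality in that lemma is impossible. Indeed, each component of $\Omega\setminus Z$ is relatively compact in $\Omega$ and $u$ vanishes on its boundary. It thus contains a critical point of $u$, which is a zero of $v$. Equality would give $v\equiv0$. As $u$ has compact support, this would force $u\equiv0$ and $E=D$.

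For $f\in BV(\Omega)$, let $p_f$ be the measure $|\partial_ef|$ in case (I) and $\phi(x,\nabla f)$ in case (II). We abbreviate $p_{\chi_E}$ to $p_E$. We have shown that
\begin{equation}\label{inout}
p_w(Z)<p_w(\Omega\setminus Z)+\int_\Omega|\Xi|_\alpha\,dx.
\end{equation}

\emph{Step 3: comparison of perimeters.} By \eqref{onS}, $(p_E+p_D+p_w)(S)=2p_G(\Omega)$. Moreover $p_w\le p_E+p_D$ and $S\subset Z$. With \eqref{inout} we arrive at
\begin{align*}
p_E(\Omega)+p_D(\Omega)&\ge(p_E+p_D)(S)+p_w(\Omega\setminus Z)\\
&>(p_E+p_D)(S)+p_w(S)-\int_\Omega|\Xi|_\alpha\,dx
=2p_G(\Omega)-\int_\Omega|\Xi|_\alpha\,dx.
\end{align*}
In case (II) this gives \eqref{hull} with the stated $\Lambda$, by \eqref{W11}. In case (I) we sum over the coordinate directions $e$ for the $\ell^1$ norm. For the Euclidean norm we integrate over the unit sphere, using $|p|=c_d\int_{|e|=1}|p\cdot e|\,de$. This proves (i).

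For (ii), let $E\ne D$ be admissible with the same data. Since $D\subset G\subset\overline\omega$, inserting \eqref{OM} into \eqref{hull} yields $P(E)>P(D)$.
\end{proof}

We now verify \eqref{OM} for concrete inclusions.

\begin{theorem}\label{thm:examples}
Condition \eqref{OM} holds in each of the following situations. Hence $\chi_D$ is the unique solution of $(\mathcal{IP})$ for every $\Gamma$, and for every $\theta$ for which $D$ is admissible.
\begin{itemize}
\item[(a)] Case (I) holds and $D\subset\overline\omega$ is a convex body.
\item[(b)] Case (I) holds with $\phi=|\cdot|_1$, and every line parallel to a coordinate axis meets the compact set $D\subset\overline\omega$ in a possibly empty interval.
\item[(c)] Case (II) holds, or case (I) with the Euclidean norm, and $D=\bigcup_{i=1}^N(x_i+\ell D_i)$ with $0<\ell\le\ell_0$. Here $x_1,\dots,x_N\in\omega$ are distinct, the $D_i$ are convex bodies with smooth boundaries and positive principal curvatures, and $\ell_0>0$ depends only on the $x_i$, the $D_i$ and $\Omega,\omega,\alpha,\beta$.
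\end{itemize}
\end{theorem}

\begin{proof}
Let $G$ have finite perimeter and $D\subset G\subset\overline\omega$. If a line meets $D$ in an interval of positive length, then $\chi_D$ has two jumps on it and $\chi_G$ has at least two. Hence $|\partial_e\chi_G|(\Omega)\ge|\partial_e\chi_D|(\Omega)$, for all directions $e$ in (a) and for the coordinate directions in (b). Since $\Lambda=0$, this proves (a) and (b).

(c) Here $\phi=|\cdot|_A$, and all constants will be independent of $\ell$ and $G$. Let $s:=\dist(\cdot,D)$. Fix $r_1>0$ such that, for small $\ell$, the closed $2r_1$-neighbourhoods of the $N$ bodies are disjoint and lie in $\Omega$. On $\{0<s\le2r_1\}$, the Hessian of $s$ annihilates $\nabla s$ and its other eigenvalues are at least $c/(\ell+s)$. The Hessian of $\phi(x,\cdot)$ at a unit vector is uniformly positive definite on the orthogonal complement of that vector. The field $X:=\nabla_p\phi(x,\nabla s)=A\nabla s/|\nabla s|_A$ therefore satisfies
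\[
\dv X\ge\operatorname{tr}\big(\nabla_p^2\phi(x,\nabla s)\nabla^2s\big)-C\ge\frac{c}{\ell+s}-C.
\]
Also $X\cdot p\le\phi(x,p)$ for all $p$, with equality for $p=\nu_D$ on $\partial D$. Extend $X$ smoothly into $D$.

Let $\zeta_r:=\zeta(s/r)$, where $0\le\zeta\le1$ is smooth, $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. For $r\le r_1$, the Gauss--Green formula on $G$ and on $D$ gives
\begin{equation}\label{calib}
\int_{\partial^*G}\zeta_r\,\phi(x,\nu_G)\,d\Hd\ge P(D)+\int_{G\setminus D}\dv(\zeta_rX)\,dx.
\end{equation}
Put $m:=|G\setminus D|$, $m_1:=|G\cap\{0<s\le2\ell\}|$ and $m_2:=m-m_1$. Taking $r=r_1\ge2\ell$, we get
\[
P(G)-P(D)\ge c\,m_1/\ell-Cm.
\]
The Sobolev inequality for $(1-\zeta_\ell)\chi_G$ gives
\[
\int_{\partial^*G}(1-\zeta_\ell)\,\phi(x,\nu_G)\,d\Hd\ge c\,m_2^{1-1/d}-Cm_1/\ell.
\]
Adding \eqref{calib} with $r=\ell$, we find $P(G)-P(D)\ge c\,m_2^{1-1/d}-Cm_1/\ell$. A convex combination of the two lower bounds, with a small fixed weight on the second, yields
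\[
P(G)-P(D)\ge c\big(m_1/\ell+m_2^{1-1/d}\big)-Cm.
\]
There is $m_*>0$ such that the last term can be absorbed when $m\le m_*$ and $\ell$ is small. As $|D|$ is a constant multiple of $\ell^d$, we then have $P(G)-P(D)\ge c\,\ell^{-1}\min\{m,|D|\}$, which gives \eqref{OM} for small $\ell$. If $m>m_*$, the isoperimetric inequality gives $P(G)\ge c\,m_*^{1-1/d}$, whereas $P(D)+\Lambda|D|\to0$ as $\ell\to0$.
\end{proof}

\begin{remark}\label{rem:shell}
(i) Let $\alpha$ be the identity, let $\beta$ be constant, and let $\eta_0$ be the positive radial solution of $L\eta_0=0$ about the centre of a ball in $\omega$. By the mean value property, the ball has the same data as every concentric shell of slightly larger outer radius over which $\eta_0$ has the same integral. For small $\theta$ this gives a continuum of admissible sets with equal data. Since the ball is selected and the shells are not, some condition on $D$ is needed in Theorem \ref{thm:main}(ii).

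(ii) In cases (I) and (II), two admissible sets that satisfy \eqref{OM} and have the same data coincide. So \eqref{OM} also defines a uniqueness class for the inverse potential problem, which contains disconnected sets and allows variable coefficients.

(iii) The density bound provides the closed representatives needed for unique continuation, and it is used in Step 1. The value of $\theta$ plays no role in \eqref{hull}. We make no claim about arbitrary sets of finite perimeter.
\end{remark}

\section{Stability}

For $\gamma>0$ put $\varpi(t):=\big(\log(e+1/t)\big)^{-\gamma}$ and $\varpi(0):=0$. In this section the matrix $A$ need not be related to $\alpha$.

\begin{theorem}\label{thm:stab}
Let $\phi=|\cdot|_A$. Let $D\subset\omega$ be admissible and the closure of a nonempty open set with smooth boundary, and assume that $\Omega\setminus D$ is connected. Then there are $m_0,c,C,\gamma>0$ such that
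\begin{equation}\label{vsc}
c\,|E\sd D|^2\le P(E)-P(D)+C\,\varpi\big(\|u(\chi_E)-u(\chi_D)\|_\Gamma\big)
\end{equation}
for all admissible $E$ with $|E\sd D|\le m_0$. If $\chi_D$ is the unique solution of $(\mathcal{IP})$, the constants can be chosen so that \eqref{vsc} holds for all admissible $E$.
\end{theorem}

Let $\Sigma:=\partial D$, and let $s$ be the signed distance from $\Sigma$ in the metric $A^{-1}$, positive outside $D$ and truncated at $\pm4t$. We fix $t\in(0,1/4)$ so small that $T:=\{|s|<4t\}\Subset\omega$ carries normal coordinates $(y,s)\in\Sigma\times(-4t,4t)$, smooth up to $\partial T$. In $T$ we have $|\nabla s|_A=1$ and $\partial_s=A\nabla s$. We write $dy$ for the smooth positive density on $\Sigma$ such that $dx=(1+O(|s|))\,dy\,ds$.

We use the following result \cite[Theorem 1.9]{ARRV}. Let $Lu=0$ in a bounded Lipschitz domain $O$, with $\|u\|_{H^1(O)}\le M$. Suppose that the Cauchy data of $u$ on an open Lipschitz portion $\Gamma'$ of $\partial O$ have norm at most $\varepsilon$ in $H^{1/2}(\Gamma')\times H^{-1/2}(\Gamma')$. Then
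\begin{equation}\label{cauchy}
\|u\|_{L^2(O)}\le C(M+\varepsilon)\Big(\log\frac{M+\varepsilon}{\varepsilon}\Big)^{-\gamma}.
\end{equation}
The constants $C,\gamma>0$ depend only on bounds for the coefficients, the Lipschitz character and volume of $O$, and the size of $\Gamma'$.

\begin{lemma}\label{lem:test}
Under the assumptions of Theorem \ref{thm:stab} there are $\gamma,m_*>0$ with the following property. For each $Y\in C^\infty(\overline\Omega)$ there is $C_Y$ such that, for all admissible $E$ with $|E\sd D|\le m_*$ and with $w,u$ as in \eqref{notation},
\[
\Big|\int_\Omega wY\,dx\Big|\le C_Y\big(b^2+\varpi(\|u\|_\Gamma)\big),\qquad\mbox{where }b^2:=\int_\Omega|s||w|\,dx.
\]
Moreover $|E\sd D|\le Cb$.
\end{lemma}

\begin{proof}
Put $m:=|E\sd D|$. For each $r>0$ we have $m\le|\{|s|<r\}|+b^2/r\le Cr+b^2/r$, which gives $m\le Cb$. By \eqref{haus}, $E\subset\{s\le\varepsilon\}$ with $\varepsilon:=Cm^{1/d}$. Choose $m_*$ so that $\varepsilon\le t$. The sets $\Omega_\varepsilon:=\{x\in\Omega~|~s>\varepsilon\}$, $0\le\varepsilon\le t$, are connected and uniformly Lipschitz, and $Lu=0$ in $\Omega_\varepsilon$. Also $\|u\|_{H^1(\Omega)}\le C$.

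Fix a flat disc $\Gamma'\Subset\Gamma$ in the interior of a face of $\partial\Omega$. Near $\Gamma'$ the function $u$ solves the homogeneous Robin problem, so it is bounded in $H^2$ there, and its trace is bounded in $H^1(\Gamma')$. By interpolation and the boundary condition, its Cauchy data on $\Gamma'$ have norm at most $C\|u\|_\Gamma^{1/2}$. Thus \eqref{cauchy} gives
\[
\|u\|_{L^2(\Omega_\varepsilon)}\le C\varpi(\|u\|_\Gamma),
\]
with $C$ and $\gamma$ independent of $E$.

Now solve $L\widehat Y=0$ in the interior of $D$ with $\widehat Y=Y$ on $\Sigma$. The solution is smooth up to $\Sigma$ and extends to a function in $C_c^\infty(\omega)$. Then $|Y-\widehat Y|\le C_Y|s|$. Since $L\widehat Y$ is smooth and vanishes on $D$, we also have $|L\widehat Y|\le C_Y(s_+)^{2d}$. Therefore
\[
\Big|\int_\Omega wY\,dx\Big|\le C_Yb^2+\Big|\int_\Omega u\,L\widehat Y\,dx\Big|\le C_Y\big(b^2+\varepsilon^{2d}+\|u\|_{L^2(\Omega_\varepsilon)}\big),
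\]
and $\varepsilon^{2d}=Cm^2\le Cb^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Take $\gamma$ from Lemma \ref{lem:test}. If either assertion fails, there are admissible sets $E_n$ with
\begin{equation}\label{contra}
P(E_n)-P(D)+n\varpi_n<m_n^2/n,
\end{equation}
where $m_n:=|E_n\sd D|>0$ and $\varpi_n:=\varpi(\|u(\chi_{E_n})-u(\chi_D)\|_\Gamma)$. For the first assertion we may assume $m_n\to0$. For the second, \eqref{contra} implies $\limsup_nP(E_n)\le P(D)$ and $\varpi_n\to0$. By Lemma \ref{lem:basic}, every subsequence of $(\chi_{E_n})_n$ then accumulates at a solution of $(\mathcal{IP})$, so again $m_n\to0$. Let $w_n$ and $b_n$ correspond to $E_n$ as in Lemma \ref{lem:test}. Then $0<b_n\to0$.

\emph{Step 1: the relative energy.} Choose $\zeta\in C_c^\infty(-4t,4t)$ with $\zeta(0)=1$ and $0\le\zeta(s)\le1-s^2$. Put
\[
\xi:=\zeta(s)A\nabla s,\qquad\mathcal E_n:=\int_{\partial^*E_n}\big(|\nu_{E_n}|_A-\xi\cdot\nu_{E_n}\big)\,d\Hd\ge0.
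\]
Since $\xi\cdot\nu_D=|\nu_D|_A$ on $\Sigma$, the Gauss--Green formula and Lemma \ref{lem:test} with $Y=\dv\xi$ give
\[
P(E_n)-P(D)=\mathcal E_n+\int_\Omega w_n\dv\xi\,dx\ge\mathcal E_n-C(b_n^2+\varpi_n).
\]
Together with \eqref{contra} and $m_n\le Cb_n$, this yields for large $n$
\begin{equation}\label{small}
\mathcal E_n+\varpi_n\le Cb_n^2.
\end{equation}
Let $\widehat\nu:=\nu_{E_n}/|\nu_{E_n}|_A$. On $\partial^*E_n$ we have $1-\xi\cdot\widehat\nu\ge1-\zeta(s)\ge s^2$. In $T$ we also have $1-\xi\cdot\widehat\nu\ge\frac12(1-A\nabla s\cdot\widehat\nu)=\frac14|\widehat\nu-\nabla s|_A^2$. Hence
\begin{equation}\label{tilt}
\int_{\partial^*E_n}s^2\,d\Hd+\int_{T\cap\partial^*E_n}|\widehat\nu-\nabla s|_A^2\,d\Hd\le Cb_n^2.
\end{equation}

\emph{Step 2: the part away from $\Sigma$.} Multiply $w_n$ by a smooth cut-off that vanishes on $\{|s|\le t\}$ and equals one on $\{|s|\ge2t\}$. By \eqref{tilt} and the definition of $b_n$, the product has total variation at most $Cb_n^2$. The Sobolev inequality gives
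\begin{equation}\label{far}
\int_{\{|s|\ge2t\}}|w_n|\,dx\le Cb_n^{2d/(d-1)}=o(b_n^2).
\end{equation}

\emph{Step 3: the part near $\Sigma$.} Note that $sw_n=|s||w_n|$, and define on $\Sigma$
\[
\varphi_n(y):=\int_{-2t}^{2t}w_n(y,s)\,ds,\qquad\psi_n(y):=\int_{-2t}^{2t}s\,w_n(y,s)\,ds.
\]
The function $\chi_D$ does not depend on $y$, and $\nabla s$ annihilates the $y$-directions. Hence, in $T$, the variation of $\nabla_yw_n$ is at most $C|\widehat\nu-\nabla s|_A\,\Hd|_{\partial^*E_n}$. By \eqref{tilt}, the Cauchy--Schwarz inequality, the boundedness of $P(E_n)$ and $m_n\le Cb_n$, we get
\[
\|\varphi_n\|_{BV(\Sigma)}\le Cb_n,\qquad\|\psi_n\|_{BV(\Sigma)}\le Cb_n^2.
\]
So $(\varphi_n/b_n)_n$ and $(\psi_n/b_n^2)_n$ are relatively compact in $L^1(\Sigma)$. For each smooth $Y$, Lemma \ref{lem:test} and \eqref{small} show that
\[
\int_\Sigma\varphi_nY\,dy=\int_\Omega w_nY\,dx+O(b_n^2)=O(b_n^2).
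\]
It follows that $\varphi_n/b_n\to0$ in $L^1(\Sigma)$.

The positive part of the measure $\partial_s\chi_{E_n}$ in $T$ is carried by the part of $\partial^*E_n$ where $A\nabla s\cdot\widehat\nu<0$. There $|\widehat\nu-\nabla s|_A^2\ge2$, so by \eqref{tilt} its mass is at most $Cb_n^2$. By slicing, the function $\chi_{E_n}(y,\cdot)$ is therefore nonincreasing on $(-2t,2t)$ for all $y$ outside a set of measure $Cb_n^2$. For such $y$ it equals $\chi_{(-2t,r)}$ with some $r\in[-2t,2t]$, so that $\varphi_n(y)=r$ and $\psi_n(y)=r^2/2$. Hence $\psi_n/b_n^2\to0$ in measure, and by compactness in $L^1(\Sigma)$. With \eqref{far} we obtain
\[
b_n^2\le C\int_\Sigma\psi_n\,dy+C\int_{\{|s|\ge2t\}}|w_n|\,dx=o(b_n^2),
\]
which contradicts $b_n>0$.
\end{proof}

\section{Discretization and convergence}

Let $(\mathcal T^h)_h$ be a shape regular family of triangulations of $\overline\Omega$ with mesh size $h$. Let $\mathcal V_1^h$ be the space of continuous piecewise affine functions, and let $u^h(f)\in\mathcal V_1^h$ be the Galerkin approximation of $u(f)$. For a nonempty set $F_{ad}^h\subset F_{ad}$ we consider
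\[
\min_{f\in F^h_{ad}}J^h(f),\qquad J^h(f):=\frac12\|u^h(f)-z\|^2_\Gamma+\rho\,TV(f).\tag{$\mathcal P^h$}
\]
For $f^\dag=\chi_D$, the discretization errors of the state and of the source are
\[
\tau^h:=\sup_{f\in F_{ad}}\|u^h(f)-u(f)\|_\Gamma,\qquad
\kappa^h:=\inf_{f\in F^h_{ad}}\Big(\|f-f^\dag\|_{L^1(\Omega)}+|TV(f)-TV(f^\dag)|\Big).
\]
The set $u(F_{ad})$ is relatively compact in $H^1(\Omega)$, so $\tau^h\to0$ by C\'ea's lemma. If this set is bounded in $H^2(\Omega)$, then $\tau^h\le Ch$. Two standard choices of $F^h_{ad}$ make $\kappa^h$ small as well.

\begin{lemma}\label{lem:approx}
Let $D\subset\omega$, and let $\theta$ be sufficiently small depending on $D$. Then $\kappa^h\le Ch$ for small $h$ in each of the following situations:
\begin{itemize}
\item[(a)] $\phi=|\cdot|_1$, $D$ is a convex body, and $F_{ad}^h$ corresponds to the admissible unions of closed cubes of the grid $h\mathbb Z^d$;
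\item[(b)] $D$ is the closure of an open set with smooth boundary, and $F^h_{ad}$ corresponds to the admissible sets of the form $\{\varphi^h\le0\}$ with $\varphi^h\in\mathcal V_1^h$.
\end{itemize}
\end{lemma}

\begin{proof}
In both cases $D$ satisfies \eqref{dens} with some constant $\theta_D>0$.

(a) Let $D^h$ be the union of the cubes that meet $D$. It lies within distance $\sqrt d\,h$ of $D$, so $D^h\subset\omega$ for small $h$ and $|D^h\setminus D|\le Ch$. By convexity, its cubes are consecutive in each row of the grid. Hence $|\partial_i\chi_{D^h}|(\Omega)$ is twice the area of the projection of $D^h$ along the $i$-th axis, and differs from $|\partial_i\chi_D|(\Omega)$ by $O(h)$. Let $x\in D^h$. If $r\le2\sqrt d\,h$, a cube containing $x$ fills a fixed fraction of $B_r(x)$. Otherwise $B_r(x)$ contains a ball of radius $r/2$ centred in $D$. Thus $D^h$ satisfies \eqref{dens} with the constant $c_d\theta_D$.

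(b) Let $\varphi\in C^\infty(\overline\Omega)$ be negative in the interior of $D$, positive outside $D$, and equal to the Euclidean signed distance near $\partial D$. Its nodal interpolant satisfies $\|\varphi^h-\varphi\|_{W^{1,\infty}}\le Ch$. For small $h$, the zero set of $\varphi^h$ is therefore a normal graph over $\partial D$ whose height is $O(h)$ in $W^{1,\infty}(\partial D)$. So $D^h:=\{\varphi^h\le0\}$ is the image of $D$ under a map that differs from the identity by $O(h)$ in $W^{1,\infty}(\R^d)$. This gives $|D^h\sd D|+|P(D^h)-P(D)|\le Ch$, and \eqref{dens} holds with the constant $4^{-d}\theta_D$.
\end{proof}

\begin{theorem}\label{thm:fem}
Let $D\ne\emptyset$ be admissible, and assume that $f^\dag=\chi_D$ is the unique solution of $(\mathcal{IP})$, as in Theorem \ref{thm:main}(ii). Let $\|z_n-g^\dag\|_\Gamma\le\delta_n$, and let the positive numbers $h_n,\varepsilon_n,\rho_n$ satisfy
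\[
\delta_n+\tau^{h_n}+\kappa^{h_n}\le\varepsilon_n,\qquad\rho_n\to0,\qquad\varepsilon_n^2/\rho_n\to0.
\]
Let $f_n=\chi_{E_n}\in F^{h_n}_{ad}$, with $E_n$ admissible, attain the infimum in $(\mathcal P^{h_n})$ for $z_n$ and $\rho_n$ up to an error $\varepsilon_n^2$. Then the whole sequence satisfies
\[
\|f_n-f^\dag\|_{L^1(\Omega)}\to0,\qquad TV(f_n)\to TV(f^\dag),\qquad d_H(E_n,D)\to0,
\]
where $d_H$ is the Hausdorff distance. If in addition $\phi$ and $D$ are as in Theorem \ref{thm:stab} and $\rho_n=\varepsilon_n$, then for large $n$
\begin{equation}\label{rate}
\|f_n-f^\dag\|_{L^1(\Omega)}+d_H(E_n,D)^d\le C|\log\varepsilon_n|^{-\gamma/2}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $\widehat f_n\in F_{ad}^{h_n}$ with $\|\widehat f_n-f^\dag\|_{L^1(\Omega)}+|TV(\widehat f_n)-TV(f^\dag)|\le2\varepsilon_n$. By Lemma \ref{lem:basic}(iii), $\|u^{h_n}(\widehat f_n)-z_n\|_\Gamma\le C\varepsilon_n$. Comparing $f_n$ with $\widehat f_n$, we get
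\[
\frac12\|u^{h_n}(f_n)-z_n\|_\Gamma^2+\rho_nTV(f_n)\le C\varepsilon_n^2+\rho_n\big(TV(f^\dag)+2\varepsilon_n\big).
\]
Consequently
\begin{equation}\label{apriori}
TV(f_n)-TV(f^\dag)\le C\varepsilon_n^2/\rho_n+2\varepsilon_n,\qquad\|u(f_n)-g^\dag\|_\Gamma\le C\big(\varepsilon_n+\sqrt{\rho_n}\big).
\end{equation}
By Lemma \ref{lem:basic}, every subsequence has a further subsequence converging in $L^1(\Omega)$ to a solution of $(\mathcal{IP})$, which must be $f^\dag$. So the whole sequence converges. Lower semicontinuity and \eqref{apriori} give the convergence of $TV(f_n)$. Applying \eqref{haus} in both directions, we find $d_H(E_n,D)^d\le C\|f_n-f^\dag\|_{L^1(\Omega)}$ for large $n$.

If $\rho_n=\varepsilon_n$, inserting \eqref{apriori} into \eqref{vsc} yields $\|f_n-f^\dag\|_{L^1(\Omega)}^2\le C\big(\varepsilon_n+\varpi(C\sqrt{\varepsilon_n})\big)$, which implies \eqref{rate}.
\end{proof}

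In particular, \eqref{rate} applies to admissible smooth convex bodies $D\subset\omega$ in case (I) with the Euclidean norm, and to the admissible inclusions of Theorem \ref{thm:examples}(c).

\section{Comparison with the box constraint}\label{sec:box}

We finally show that exact recovery fails for the convex admissible set of \cite{HQ}, even with the sharp bounds
\[
F_{box}:=\{f\in BV(\Omega)~|~0\le f\le1\mbox{ a.e. in }\Omega\}.
\]
Neither (I) nor (II) is assumed here.

\begin{theorem}\label{thm:box}
Let $Q\subset\omega$ be compact, and let $D\subset Q$ have finite perimeter and positive volume. Assume that
\begin{itemize}
\item[(a)] $|D|$ is smaller than a constant depending on $Q,\omega,\Omega,\alpha,\beta,\phi$, or
\item[(b)] $\phi=|\cdot|_1$ and $D$ is a strictly convex body.
\end{itemize}
Then some $f\in F_{box}$ with support in $\omega$ satisfies $u(f)=u(\chi_D)$ on all of $\partial\Omega$ and $TV(f)<TV(\chi_D)$.
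\end{theorem}

\begin{proof}
We replace a part of $D$ by a smooth balayage of it. Choose smooth domains with $Q\subset O_1\Subset O_2\Subset\omega$. For a set $S\subset D$ of finite perimeter and positive volume, let $v\in H_0^1(O_2)$ solve $Lv=\chi_S/|S|$, and put $k:=v/\eta$. The Green function of $O_2$ is bounded below on $\overline{O_1}\times Q$ and is smooth on $(\overline{O_2}\setminus O_1)\times Q$. Hence, uniformly in $S$,
\[
k\ge c_0>0\ \mbox{ on }\overline{O_1},\qquad\|k\|_{C^2(\overline{O_2}\setminus O_1)}\le C.
\]
Let $\Theta$ be smooth and convex, with $\Theta=0$ on $(-\infty,c_0/4]$ and $\Theta'=1$ on $[c_0/2,\infty)$. Since $L\eta=0$, we have $L(\eta\psi)=-\eta^{-1}\nabla\cdot(\eta^2\alpha\nabla\psi)$ for every $\psi$. Therefore
\[
L\big(|S|\,\eta\,\Theta(k)\big)=\chi_S-q,\qquad q:=|S|\,\eta\,\Theta''(k)\,\alpha\nabla k\cdot\nabla k\ge0.
\]
The function $\eta\Theta(k)$ has compact support in $O_2$, while $q$ vanishes on $O_1$ and $\|q\|_{C^1}\le C|S|$. For small $|S|$, the source $f:=\chi_{D\setminus S}+q$ thus belongs to $F_{box}$, has the same boundary data as $\chi_D$, and satisfies
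\begin{equation}\label{sweep}
TV(f)\le P(D\setminus S)+C|S|.
\end{equation}

In case (a) take $S=D$. Then $TV(f)\le C|D|<c|D|^{1-1/d}\le P(D)$.

In case (b) take the cap $S=\{x\in D~|~x_1>\max_Dx_1-r\}$ with small $r>0$. Let $V(x_1)$ be the $(d-1)$-dimensional measure of its section at height $x_1$. Removing the cap does not increase $|\partial_1\chi_D|(\Omega)$. By the isoperimetric inequality in the sections, it lowers $\sum_{i\ge2}|\partial_i\chi_D|(\Omega)$ by at least
\[
c\int_{\{V>0\}}V(x_1)^{\frac{d-2}{d-1}}\,dx_1\ge c\,(\sup V)^{-\frac1{d-1}}\,|S|.
\]
By strict convexity, $\sup V\to0$ as $r\to0$. For small $r$ this gain exceeds the cost $C|S|$ in \eqref{sweep}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ARRV} G. Alessandrini, L. Rondi, E. Rosset and S. Vessella, The stability for the Cauchy problem for elliptic equations, {\it Inverse Problems} 25 (2009), 123004; arXiv:0907.2882.

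\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, {\it Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{BHV} L. Baratchart, D. P. Hardin and C. Villalobos Guill\'en, Uniqueness for TV-regularized inverse problems with source in divergence form, arXiv:2610.11719.

\bibitem{BP} H. Brezis and A. C. Ponce, Kato's inequality up to the boundary, {\it Commun. Contemp. Math.} 10 (2008), 1217--1241.

\bibitem{BEN} M. Burger, O. L. Elvetun and B. F. Nielsen, Weighted total variation regularization for inverse problems with significant null spaces, arXiv:2512.04729.

\bibitem{DDP} Y. De Castro, V. Duval and R. Petit, Exact recovery of the support of piecewise constant images via total variation regularization, arXiv:2307.03709.

\bibitem{EN} O. L. Elvetun and B. F. Nielsen, Directionally weighted total variation for inverse problems, arXiv:2607.03054.

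\bibitem{EG} L. C. Evans and R. F. Gariepy, {\it Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{GS} S. J. Gardiner and T. Sj\"odin, Convexity and the exterior inverse problem of potential theory, {\it Proc. Amer. Math. Soc.} 136 (2008), 1699--1703.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, {\it Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{HL} S. Hensel and T. Laux, The quantitative isoperimetric inequality: A calibration argument, arXiv:2606.17172.

\bibitem{HQ} M. Hinze and T. N. T. Quyen, Finite element approximation of source term identification with TV-regularization, arXiv:1901.10278.

\bibitem{HKPS} B. Hofmann, B. Kaltenbacher, C. P\"oschl and O. Scherzer, A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators, {\it Inverse Problems} 23 (2007), 987--1010.

\bibitem{HI} G. Huisken and T. Ilmanen, The inverse mean curvature flow and the Riemannian Penrose inequality, {\it J. Differential Geom.} 59 (2001), 353--437.

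\bibitem{IMS} J. A. Iglesias, G. Mercier and O. Scherzer, A note on convergence of solutions of total variation regularized linear inverse problems, arXiv:1711.06495.

\bibitem{Isa} V. Isakov, {\it Inverse Source Problems}, American Mathematical Society, 1990.

\bibitem{Kato} T. Kato, Schr\"odinger operators with singular potentials, {\it Israel J. Math.} 13 (1972), 135--148.

\bibitem{Lott} J. Lott, Some geometric properties of the Bakry--\'Emery--Ricci tensor, {\it Comment. Math. Helv.} 78 (2003), 865--883.

\bibitem{Nov} P. S. Novikov, Sur le probl\`eme inverse du potentiel, {\it Dokl. Akad. Nauk SSSR} 18 (1938), 165--168.

\bibitem{Pri65} A. I. Prilepko, On the uniqueness of the determination of the form of a body by the values of the exterior potential, {\it Dokl. Akad. Nauk SSSR} 160 (1965), 40--43.

\bibitem{Pri66} A. I. Prilepko, Uniqueness of solutions of inverse problems for metaharmonic potentials, {\it Differ. Uravn.} 2 (1966), 194--204.

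\end{thebibliography}

\end{document}
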